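# Telling Components from Phases in Mixtures of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pairwise exponential-family distributions on $t$ bounded coordinates share an unknown interaction matrix, and their linear parameters are at distance $\Delta$. We observe $n$ samples whose sequence of component labels lies in a known class of size $e^L$. Existing guarantees recover the labels by estimating all the parameters. We ask what the labels alone cost, and find a phase transition in the bound $\beta$ on the row $\ell_1$ norms of the interaction matrix. For balanced Ising mixtures with $\beta<1/2$, the minimax number of mislabeled samples has order $L(1+\Delta^{-2}+t/(n\Delta^4))$, capped at $n$. As soon as $\beta>1/2$, it gains the term $Lt^2/(n^2\Delta^4)$. The bounds match up to constants whenever $t$ is polynomial in $n$ and the rate exceeds a fixed multiple of $L$. The upper bounds hold for every bounded alphabet. They come from a one-pass random walk that is driven by the samples and never estimates the interactions. In particular, a change point of constant size can be located from about $t^{2/3}$ samples at any temperature, and this exponent is optimal.

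## I. Introduction

Samples from an interacting system can form groups for two reasons. A latent variable may shift the local fields, so that the samples come from different *components*. Alternatively, strong interactions may give a single distribution several *phases*. The first is confounding and the second is collective behavior. When the interactions are unknown, the two are difficult to separate.

Sood and Shah [1] study mixtures of two pairwise exponential families with a common interaction matrix and a label sequence from a known class. They estimate the matrix and both field vectors, and deduce label recovery from the parameter error. With their entropy bounds, the number of mislabeled samples is at most of order $t(L+t^2)/(\lambda_*\Delta^2)$, up to logarithms. Here $\lambda_*$ is a curvature parameter that they bound below by order $t^{-2}$. Locating a change point of constant size thus takes between $t^3$ and $t^5$ samples.

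We ask whether components can be told from phases long before the parameters are known, and what the phases cost.

**Contributions.** Define

$$
\kappa_0(n)=1+\frac1{\Delta^2}+\frac{t}{n\Delta^4},\qquad
\kappa_1(n)=\kappa_0(n)+\frac{t^2}{n^2\Delta^4}. \tag{1}
$$

Theorem 1 gives an estimator that mislabels $O(L\kappa_1)$ samples at any temperature, and $O(L\kappa_0)$ under Dobrushin's condition. There is no curvature parameter and no logarithmic loss. Theorem 2 gives matching lower bounds for Ising models. The last term of $\kappa_1$ is necessary for every $\beta>1/2$ and absent for every $\beta<1/2$. Corollary 1 converts these rates into the critical separation for consistent recovery.

Theorem 3 shows that some restriction on the labels is essential. If all sequences are allowed, order $\sqrt t$ samples can be necessary even at the largest possible separation, $\Delta^2\asymp t$.

The upper bound must hold without concentration of the observations, since a rare phase can dominate their covariance. We use the labeled samples as proposals for a Markov chain that would preserve a Gaussian law if the labels were uninformative. An exact identity shows that the chain cannot drift away from that law without predicting fresh labels.

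**Related Work.** The closest work is [1], whose model we adopt. It builds on interaction screening [2] and its extension to sample-specific fields [3]. These works estimate parameters, which we do not attempt. Field detection with *known* interactions is studied in [4], [5]. Testing for changes in the graph is studied in [6], where low-temperature cliques also supply lower bounds.

The quantity $\min\{\Delta^2,n\Delta^4/t\}$ behind $\kappa_0$ is the familiar signal-to-noise ratio of isotropic Gaussian mixtures [7], [8]. Two-sample tests for means under unknown covariance, such as [9], have guarantees that depend on the operator norm of the covariance. In our model that norm can have order $t$. The resulting sample size $(t/\Delta^2)^{2/3}L^{1/3}$ has the same form as the leading term for closeness testing on $t/\Delta^2$ symbols at confidence $1-e^{-L}$ [10], [11]. We do not use those results.

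Several tools are borrowed. Our walk uses Barker's acceptance rule [12], and signed updates that preserve a Gaussian law appear in online discrepancy theory [13]. Identity (6) is a fluctuation identity of Jarzynski's type [14]; see [15] for thermodynamic bounds on learning. Variance bounds like Lemma 1 are known for Ising models [16], and we prove the version needed here.

**Organization.** Section II describes the model and the goal. Section III gives the estimator and the results, and Section IV concludes. The proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ may change between occurrences. They depend only on $\mathcal Y,\alpha,\beta$ and, in Theorem 2, on $q$.

## II. Setup

### A. Model

The alphabet $\mathcal Y$ is either a finite set with at least two points or a set of positive Lebesgue measure. Its uniform law has mean $\mu_{\mathcal U}$. Relative to the uniform law on $\mathcal Y^t$, the components $P_+$ and $P_-$ have densities

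$$
p_\pm(y)\propto\exp\{y^\top\gamma_\pm+y^\top\Theta y\}.
$$

An unknown sequence $z^\star$ belongs to a known class $\mathbb S\subseteq\{\pm1\}^n$. The observations $Y^{(k)}\sim P_{z^\star_k}$, $k\in[n]$, are independent. Let $n_\star$ be the size of the smaller true class. We call a sequence *balanced* if both its classes have at least $n/4$ members.

### B. Representative Examples

*A device that drifts.* Readouts of a quantum annealer are modeled by Ising distributions with fixed couplings and noisy fields [17]. If the fields shift once during a run, then $\mathbb S$ consists of change-point sequences.

*A system with many phases.* Divide the spins into blocks of size $b$, and couple the spins within each block with weight $\beta_0/b$. For $\beta_0>1/2$, each block magnetizes with an independent random sign. The samples then form well-separated groups that carry no information about their labels.

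### C. Key Assumptions

**Assumption 1.** $\mathcal Y\subseteq[-y_{\max},y_{\max}]$.

**Assumption 2.** The matrix $\Theta$ is symmetric with zero diagonal, and its rows have $\ell_1$ norm at most $\beta$. All entries of $\Theta$ and $\gamma_\pm$ have absolute value at most $\alpha$, where $\alpha>0$. The separation $\Delta=\|\gamma_+-\gamma_-\|$ is positive.

We call such parameters *admissible*. The constant $\beta$ is arbitrary, and $\Theta$ may be dense.

### D. Goal

We seek $\hat z\in\mathbb S$ with a small value of

$$
\operatorname{err}(\hat z,z^\star)=\min_{\sigma=\pm1}\#\{k:\hat z_k\ne\sigma z^\star_k\}.
$$

This loss satisfies the triangle inequality.

## III. Main Results

### A. Estimation Algorithm

Fix $\delta\in(0,1)$ and put $\ell=\log(20|\mathbb S|/\delta)$. Assign each index to a training set or a test set by an independent fair coin. Each candidate $z\in\mathbb S$ builds two scores from the training set. Let $N$ be the size of the smaller class of $z$ in that set. If $N=0$, both scores are zero.

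*Walk score.* Define

$$
x(y)=\frac{(y/y_{\max},\sqrt t)}{\sqrt{2t}}\in\mathbb R^{t+1},\qquad \eta=\min\{1,\sqrt{t/N}\},
$$

so that $\|x(y)\|\le1$. With $g$ the standard Gaussian density on $\mathbb R^{t+1}$, set

$$
a_\pm(w,x)=\frac{g(w\pm\eta x)}{g(w)+g(w\pm\eta x)},\qquad \phi_w(x)=a_-(w,x)-a_+(w,x).
$$

Draw $W_0\sim g$. For $j=1,\dots,N$:

1. Draw a uniform sign $Z_j$.
2. Take the next unused training sample that $z$ labels $Z_j$, and let $X_j$ be its image under $x(\cdot)$.
3. Set $W_j=W_{j-1}+\eta Z_jX_j$ with probability $a_{Z_j}(W_{j-1},X_j)$. Otherwise set $W_j=W_{j-1}$.

The walk score is

$$
f(y)=\frac1N\sum_{j=0}^{N-1}\phi_{W_j}(x(y))\in[-1,1]. \tag{2}
$$

*Linear score.* This is $y\mapsto\langle\hat\mu,y\rangle$, where $\hat\mu$ is the average of the first $N$ training samples labeled $+1$ minus the corresponding average for $-1$.

*Refutation.* Take candidates $z,z'$, a class of $z'$, and a score $f$ of $z$. List the test indices in that class as $k_1<k_2<\cdots$ where $z=+1$, and as $l_1<l_2<\cdots$ where $z=-1$. Up to the length of the shorter list, set $D_i=f(Y^{(k_i)})-f(Y^{(l_i)})$. We say that $z$ *refutes* $z'$ if, for some class and some score,

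$$
\sum_iD_i>\Big(2\ell\sum_iD_i^2\Big)^{1/2}. \tag{3}
$$

*Output.* Return a candidate that no candidate refutes, or an arbitrary one if none exists.

The algorithm needs no knowledge of $\alpha$, $\beta$ or $\Delta$. It uses $O(|\mathbb S|n^2t+|\mathbb S|^2n)$ operations.

### B. Guarantees

**Theorem 1 (Label recovery at every temperature).** *Let Assumptions 1–2 hold. Take $\kappa=\kappa_0(n_\star)$ if $2\beta y_{\max}^2<1$, and $\kappa=\kappa_1(n_\star)$ otherwise. There is a constant $C$ such that, if $n_\star\ge C\ell\kappa$, then with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat z,z^\star)\le C\ell\kappa .
$$

**Theorem 2 (Matching lower bounds).** *Let $\mathcal Y=\{\pm1\}$ and $L\ge\log2$. Consider either of the following cases:*

- *(a) $\beta\ge0$ and $\kappa=\kappa_0(n)$;*
- *(b) $\beta>1/2$, $t\le n^q$ for a fixed $q$, and $\kappa=\kappa_1(n)$.*

*There are constants $c,C$ such that, whenever $n\ge C$ and $\kappa\ge C$, some class $\mathbb S$ of at most $e^L$ balanced sequences has the following property. For every estimator, there are $z^\star\in\mathbb S$ and admissible parameters with separation $\Delta$ for which*

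$$
\mathbb P\big(\operatorname{err}(\hat z,z^\star)\ge c\min\{n,L\kappa\}\big)\ge1/10 .
$$

**Example 1 (An unknown change point).** Suppose the labels switch once, at $r\in[n/4,3n/4]$. Then $|\mathbb S|\le n$, and the algorithm takes $O(n^3t)$ operations. Theorem 1 gives

$$
|\hat r-r|\le C\kappa\log(20n/\delta).
$$

For $L=\log2$, the class in Theorem 2 can be chosen to consist of two change-point sequences. The bound is therefore optimal up to its logarithm, under the conditions of that theorem.

Take Ising components with $\Delta\asymp1$. Locating the change within $o(n)$ is possible when $n\gg t^{2/3}\log^{1/3}t$, and requires $n\gg t^{2/3}$ if $\beta>1/2$. For $\beta<1/2$, the exponent is $1/2$.

*Implications of Theorems 1 and 2.* Under the conditions of Theorem 2, and for $\beta\ne1/2$, the minimax number of errors has order $\min\{n,L\kappa\}$. The worst case is taken over both the class and the parameters. Since $\kappa_1\le2\kappa_0$ for $n\ge t$, phases affect this rate only when there are fewer samples than coordinates. If distinct admissible partitions are more than $C\ell\kappa$ apart, Theorem 1 gives exact recovery.

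The next statement assumes $L=o(n)$, a weaker form of the entropy assumption in [1].

**Corollary 1 (Critical separation).** *Let $\mathcal Y=\{\pm1\}$, $n\to\infty$, $t\le n^q$ and $\log2\le L=o(n)$. Fix $\beta\ne1/2$ and define*

$$
\Delta_*^2=\frac{L+\sqrt{tL}}{n}+\mathbf 1\{\beta>1/2\}\,\frac{t\sqrt L}{n^{3/2}} .
$$

*One can achieve $\operatorname{err}/n\to0$ in probability, uniformly over admissible parameters with separation $\Delta$ and classes of at most $e^L$ balanced sequences, if and only if $\Delta/\Delta_*\to\infty$.*

Extrapolating this formula to $L\asymp n$ suggests that $\Delta^2\gg1+t/n$ should suffice for arbitrary labels. That extrapolation is false.

**Theorem 3 (Unrestricted labels).** *Let $\mathcal Y=\{\pm1\}$, $\beta>1/2$ and $\mathbb S=\{\pm1\}^n$. There are constants $c,C$ such that the following holds for $C\le n\le c\sqrt t$. For every estimator, there are a balanced $z^\star$ and admissible parameters with $\Delta^2\ge ct$ for which*

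$$
\mathbb P\big(\operatorname{err}(\hat z,z^\star)\ge n/6\big)\ge1/3 .
$$

## IV. Conclusions

Structured labels can be recovered from far fewer samples than the dimension, at any temperature, without estimating the interactions. For Ising mixtures, the phases add one term to the minimax rate, and that term appears when $\beta$ crosses $1/2$.

We have not determined the rate at $\beta=1/2$, the low-temperature rate for superpolynomial $t$, or the rate at separations so large that $\kappa$ is bounded. The exact threshold for unrestricted labels also remains open. Like the estimator in [1], ours enumerates the label class.

# Appendix

## V. Proof of Theorem 1

For a score $f$, define its advantage and second moment by

$$
A(f)=\tfrac12(\mathbb E_+f-\mathbb E_-f),\qquad V(f)=\tfrac12(\mathbb E_+f^2+\mathbb E_-f^2).
$$

We use two lemmas, which are proved in the subsections below.

**Lemma 1.** *There is $c_0>0$ such that $\operatorname{Var}\langle v,Y\rangle\ge c_0\|v\|^2$ for all $v\in\mathbb R^t$, under any component with admissible parameters. Consequently, with $H=c_0\Delta^2/8$,*

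$$
\int\sqrt{p_+p_-}\le e^{-H},\qquad \|\mathbb E_+Y-\mathbb E_-Y\|\ge c_0\Delta. \tag{4}
$$

**Lemma 2.** *Run the walk with the true labels, and let $A_0=\min\{1,H,NH/t\}$. If $NA_0\ge C\ell$, then with probability at least $1-4e^{-\ell}$ the score (2) satisfies*

$$
A(f)\ge cA_0,\qquad V(f)\le C\big(A(f)+\eta^2\big).
$$

*The split.* By Chernoff's bound, a fixed set of $s\ge8\ell$ indices has at least $s/4$ members in a given part of the split, except with probability $e^{-\ell}$. Apply this to the two true classes in the training set, so that $N\ge n_\star/4$ for the candidate $z^\star$. In the test set, apply it to every cell $\{k:z'_k=\sigma,\ z^\star_k=\sigma'\}$ of size at least $8\ell$, for $z'\in\mathbb S$ and $\sigma,\sigma'=\pm1$.

*The truth is not refuted.* Condition on the split and all the scores. When $z'=z^\star$, the samples in both lists have the same law. The $D_i$ are therefore independent and symmetric. By Hoeffding's inequality conditional on $(|D_i|)_i$, each of the $4|\mathbb S|$ tests (3) succeeds with probability at most $e^{-\ell}$.

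*The truth refutes distant candidates.* Take $z=z^\star$, and suppose a test uses $m$ pairs. We show that, on a good training event, $m\ge C\ell\kappa$ makes one of the scores satisfy (3) except with probability $2e^{-\ell}$.

(a) *Any temperature.* For the walk score, write $A=A(f)$ and $V=V(f)$. The $D_i$ are i.i.d., with mean $2A$, second moment at most $4V$, and $|D_i|\le2$. Suppose $m\ge C\ell(V/A^2+1/A)$. Bernstein's inequality and the bound $\mathbb Ee^{D_i^2/4}\le1+(e-1)V$ give

$$
\sum_iD_i\ge mA,\qquad \sum_iD_i^2\le7mV+4\ell,
$$

except with probability $2e^{-\ell}$. These inequalities imply (3).

Since $1/A_0\le C\kappa_1(n_\star)$, Lemma 2 applies. On its event,

$$
\frac V{A^2}+\frac1A\le C\Big(\frac1{A_0}+\frac{\eta^2}{A_0^2}\Big)\le C\kappa_1(n_\star).
$$

For the last step, use $A_0=\min\{1,H\}$ and $\eta^2=t/N$ when $N\ge t$. Use $A_0=\min\{1,NH/t\}$ and $\eta=1$ when $N<t$.

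(b) *High temperature.* Suppose $2\beta y_{\max}^2<1$. Changing $Y_j$ changes the conditional field at $i$ by at most $4|\Theta_{ij}|y_{\max}$. Hence it changes the conditional law of $Y_i$ by at most $2|\Theta_{ij}|y_{\max}^2$ in total variation.

We use the following result [18, Theorem 1]. If the row and column sums of these influences are bounded by a constant below one, then any function with coordinate oscillations $\omega_i$ is sub-Gaussian about its mean, with variance proxy $C\sum_i\omega_i^2$. In particular, every unit linear form in $Y$ has variance proxy $C$.

Let $\mu=\mathbb E_+Y-\mathbb E_-Y$. Since $N\ge C\ell/\Delta^2$, sub-Gaussian concentration and (4) give

$$
\langle\hat\mu,\mu\rangle\ge\|\mu\|^2/2,\qquad \|\hat\mu-\mu\|^2\le C(t+\ell)/N,
$$

except with probability $2e^{-\ell}$. Thus $\bar D=\langle\hat\mu,\mu\rangle/\|\hat\mu\|$ is positive and satisfies $1+\bar D^{-2}\le C\kappa_0(n_\star)$.

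The test is scale invariant, so divide the linear score by $\|\hat\mu\|$. The $D_i$ then have mean $\bar D$ and variance proxy $C$. For $m\ge C\ell(1+\bar D^{-2})$, except with probability $2e^{-\ell}$,

$$
\sum_iD_i\ge m\bar D/2,\qquad \sum_iD_i^2\le Cm(1+\bar D^2).
$$

Again (3) follows.

*Concluding.* Let $m_0=\lceil C\ell\kappa\rceil$ be a sufficient number of pairs. Take a union bound over all the events above, including both classes of every $z'$. The failure probability is at most $(12|\mathbb S|+6)e^{-\ell}\le\delta$.

Outside this event an unrefuted candidate exists. Moreover, each class of such a candidate $\hat z$ contains fewer than $4m_0$ members of one of the true classes. Enlarge the theorem's constant so that $n_\star\ge8m_0$. The underrepresented true class then cannot be the same for both classes of $\hat z$. Hence $\operatorname{err}(\hat z,z^\star)<8m_0$. ∎

### A. Proof of Lemma 1

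Write $\bar Y_i=Y_i-\mu_{\mathcal U}$ and $h_i=\gamma_i+2\sum_j\Theta_{ij}Y_j$. The fields $h_i$ are bounded by a constant. The screening residuals $R_i=\bar Y_ie^{-h_i\bar Y_i}$ satisfy

$$
\mathbb E[R_i\mid Y_{-i}]=0,\qquad \mathbb E[R_i\bar Y_i]\ge c .
$$

The first identity holds because $e^{-h_iY_i}$ cancels the conditional density. The second holds because that density is bounded below.

For $T=\sum_iv_iR_i$, it follows that $\operatorname{Cov}(T,\langle v,Y\rangle)\ge c\|v\|^2$. For $i\ne j$, deleting the term $2\Theta_{ij}Y_i$ from $h_j$ changes $R_j$ by at most $C|\Theta_{ij}|$ and leaves a function of $Y_{-i}$. Therefore $|\mathbb ER_iR_j|\le C|\Theta_{ij}|$, and the row bound gives $\mathbb ET^2\le C\|v\|^2$. Cauchy–Schwarz proves the variance bound.

The log-partition function $\Psi(\gamma)$ is therefore $c_0$-strongly convex on $[-\alpha,\alpha]^t$. Both parts of (4) follow, because $\nabla\Psi$ is the mean and

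$$
\log\int\sqrt{p_+p_-}=\Psi\Big(\frac{\gamma_++\gamma_-}2\Big)-\frac{\Psi(\gamma_+)+\Psi(\gamma_-)}2 .\qquad∎
$$

### B. Proof of Lemma 2

The pairs $(Z_j,X_j)$ are i.i.d. copies of $(Z,X)$, where $Z$ is uniform and $X=x(Y)$ with $Y\sim P_Z$. Put $v=\gamma_+-\gamma_-$. Then $\log(p_+/p_-)=\langle v,y\rangle-b$, where $b=\log\mathbb E_-e^{\langle v,Y\rangle}$ and $|b|\le y_{\max}\sqrt t\,\Delta$. Consequently

$$
\tfrac12\log\frac{p_+(y)}{p_-(y)}=\langle u,x(y)\rangle,\qquad \|u\|^2\le ty_{\max}^2\Delta^2=KtH,
$$

for some vector $u$ and the constant $K=8y_{\max}^2/c_0$. By (4),

$$
\mathbb E\operatorname{sech}\langle u,X\rangle=\int\sqrt{p_+p_-}\le e^{-H}.
$$

Write $A(w)=\mathbb E[Z\phi_w(X)]\in(-1,1)$ and $V(w)=\mathbb E\phi_w(X)^2$. Then $NA(f)=\sum_{j<N}A(W_j)$, and Jensen's inequality gives $NV(f)\le\sum_{j<N}V(W_j)$.

For $z=\pm1$, let $r_z=z\eta\langle w,x\rangle+\eta^2\|x\|^2/2$ and $T_z=\tanh(r_z/2)=1-2a_z$. Since $\tanh$ is increasing and 1-Lipschitz,

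$$
T_z=z\phi_w(x)+\varepsilon,\qquad \varepsilon:=1-a_+-a_-\in[0,\eta^2/4]. \tag{5}
$$

In particular, $a_++a_-\ge3/4$.

*(a) A fluctuation identity.* Let $\mathsf P$ be the transition operator of the walk. For $w'=w+\eta zx$, we have $g(w)a_z(w,x)=g(w')a_{-z}(w',x)$. A change of variables therefore gives, for every $F\ge0$,

$$
\int g\,\mathsf PF=\int gF\;\mathbb E[1-a_Z+a_{-Z}]=\int g\,(1+A)F .
$$

Apply this to $F/(1+A)$ and use induction on $N$ to obtain

$$
\mathbb E\Big[F(W_N)\prod_{j=1}^N\frac1{1+A(W_j)}\Big]=\int gF . \tag{6}
$$

Take $F(w)=e^{\theta\langle u,w\rangle}$. Using $1+A\le e^A$ and $|A|\le1$, we get

$$
\mathbb E\exp\{\theta\langle u,W_N\rangle-NA(f)-2\}\le e^{\theta^2\|u\|^2/2}. \tag{7}
$$

Thus a large displacement along $u$ forces a large advantage.

*(b) The walk drifts unless it already predicts.* Let $0<\rho\le\min\{1,1/H\}$ and $\theta=\rho/\eta$. We claim that there is $\tau\in[0,1]$ such that, for every $w$,

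$$
\mathbb E\big[e^{-\theta\langle u,W_1-W_0\rangle}\mid W_0=w\big]\le1+\tau A(w)-\rho H/88 . \tag{8}
$$

Condition on $X=x$ and put $s=|\langle u,x\rangle|$. The label agrees with the sign of $\langle u,x\rangle$ with probability $e^s/(2\cosh s)$; choose either sign if $s=0$. Let $a$ and $a'$ be the acceptance probabilities of the agreeing and disagreeing labels. The conditional mean of

$$
a_Z\big(e^{-\rho Z\langle u,x\rangle}-1\big)-\tau Z\phi_w(x)
$$

is $-(aB+a'B')$, where

$$
B=\frac{e^s-e^{(1-\rho)s}}{2\cosh s}-\tau\tanh s,\qquad
B'=\frac{e^{-s}-e^{-(1-\rho)s}}{2\cosh s}+\tau\tanh s .
$$

It suffices to show that $\mathbb E[aB+a'B']\ge\rho H/88$.

With $\tau=\rho/2$, both $B$ and $B'$ are concave in $\rho$. They vanish at $\rho=0$ and equal $(1-\operatorname{sech}s)/2$ at $\rho=1$. Hence

$$
B,\ B'\ge\tfrac\rho2(1-\operatorname{sech}s)\qquad\text{when }\tau=\rho/2. \tag{9}
$$

If $H\le32$, this choice gives $\mathbb E[aB+a'B']\ge\frac38\rho(1-e^{-H})\ge\rho H/88$.

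If $H>32$, take $\tau=\rho H/16\ge2\rho$. We always have $B\ge-\tau$, and (9) gives $B'\ge(\tau-\rho/2)\tanh s\ge0$. When $s\ge H/2$,

$$
B\ge\tfrac12(1-e^{-\rho H/2})-\tau\ge\tau,\qquad B'\ge\tau/2 .
$$

By Markov's inequality, $\mathbb P(s<H/2)\le e^{-H}\cosh(H/2)\le e^{-16}$. Therefore

$$
\mathbb E[aB+a'B']\ge\tfrac38\tau(1-e^{-16})-\tau e^{-16}\ge\rho H/64 .
$$

This proves (8). Iterating it and averaging over $W_0$ yields

$$
\mathbb E\exp\{-\theta\langle u,W_N\rangle-\tau NA(f)+N\rho H/88\}\le e^{\theta^2\|u\|^2/2}. \tag{10}
$$

Apply Markov's inequality to (7) and (10), and add the resulting bounds. Except with probability $2e^{-\ell}$,

$$
(1+\tau)NA(f)\ge N\rho H/88-\theta^2\|u\|^2-2\ell-2 .
$$

Choose $\rho=\min\{1/H,c_1,c_1N/t\}$ with $c_1=\min\{1,1/(176K)\}$. Then $\rho H\ge c_1A_0$, and

$$
\theta^2\|u\|^2\le K\rho^2H\max\{t,N\}\le N\rho H/176 .
$$

The hypothesis $NA_0\ge C\ell$ now gives $A(f)\ge cA_0$.

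*(c) The second moment.* If $N<t$, then $V(f)\le1=\eta^2$. Suppose $N\ge t$. An accepted move changes $\|w\|^2/4$ by $r_z/2$. By (5),

$$
a_z(e^{r_z/2}-1)=\tfrac12\Big(\sqrt{1-T_z^2}-1+T_z\Big)
\le\tfrac12\big(T_z-T_z^2/2\big)
\le\tfrac12\big(z\phi_w-\phi_w^2/2+\eta^2/2\big).
$$

It follows that

$$
\exp\Big\{\tfrac14\big(\|W_k\|^2-\|W_0\|^2\big)-\tfrac12\sum_{j<k}\big(A(W_j)-V(W_j)/2+\eta^2/2\big)\Big\}
$$

is a supermartingale starting at one. Except with probability $e^{-\ell}$,

$$
NV(f)\le2NA(f)+N\eta^2+\|W_0\|^2+4\ell .
$$

Also $\|W_0\|^2\le2(t+1)+3\ell$, except with probability $e^{-\ell}$. Since $t=N\eta^2$ and $\ell\le CNA(f)$, the lemma follows. ∎

## VI. Proof of Theorem 2

Both cases use fields $\gamma_\pm=\pm\gamma$. Then $P_-$ is the image of $P_+$ under $y\mapsto-y$.

**Lemma 3.** *Let $n\ge8$ and $0<\iota\le1/160$. Draw admissible parameters of this form, with separation $\Delta$, from a prior. Given the parameters, let $X_1,\dots,X_{2n}$ be i.i.d. from $P_+$. Suppose some law $Q$, invariant under $y\mapsto-y$, satisfies*

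$$
D_{\rm KL}\big(\operatorname{Law}(X_1,\dots,X_{2n})\,\|\,Q^{\otimes2n}\big)\le n\iota. \tag{11}
$$

*Then the conclusion of Theorem 2 holds with error threshold $m/8$, where $m=\lfloor\min\{n/4,L/(40\iota)\}\rfloor$.*

**Lemma 4.** *Let $\beta>1/2$ and $n\ge C$. Suppose $Cn\le t\le n^q$ and $\Delta^2\le ct/n$. There are a prior and a symmetric law $Q$ for which (11) holds with*

$$
\iota=C\Big(\frac1n+\frac{n^2\Delta^4}{t^2}\Big).
$$

*Case (a).* Take $\Theta=0$ and $\gamma=\Delta\sigma/(2\sqrt t)$, with $\sigma$ uniform on $\{\pm1\}^t$. These parameters are admissible when $\kappa_0$ is large. Let $Q$ be uniform, and put $\epsilon=\tanh(\Delta/(2\sqrt t))$. The second moment of the likelihood ratio in (11) is

$$
\Big[\frac{(1+\epsilon^2)^{2n}+(1-\epsilon^2)^{2n}}2\Big]^t\le\cosh^t(2n\epsilon^2).
$$

The divergence is at most the logarithm of this moment. Since $\log\cosh x\le\min\{x,x^2/2\}$ for $x\ge0$, we may take

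$$
\iota=\min\{\Delta^2,n\Delta^4/t\}\le3/\kappa_0 .
$$

Lemma 3 proves the claim.

*Case (b).* If $t\le Cn$, then $\kappa_1\le(1+C)\kappa_0$ and case (a) applies. Otherwise $\kappa_1\le2+3t^2/(n^2\Delta^4)$. For large $\kappa_1$, Lemma 4 therefore applies and gives $\iota\le C(1/n+1/\kappa_1)$. Lemma 3 proves the claim. ∎

*Proof of Corollary 1.* Use $\kappa=\kappa_0(n)$ for $\beta<1/2$ and $\kappa=\kappa_1(n)$ for $\beta>1/2$. Since $L=o(n)$, the condition $\Delta/\Delta_*\to\infty$ is equivalent to $L\kappa/n\to0$. If it holds, apply Theorem 1 with $\delta\to0$ slowly. If it fails, then $L\kappa\ge cn$ along a subsequence. There $\kappa\to\infty$, and Theorem 2 applies. ∎

### A. Proof of Lemma 3

Let $e_k$ be the expected divergence from $Q$ of the law of $X_k$ given $X_1,\dots,X_{k-1}$. Exchangeability and convexity of divergence make $e_k$ nondecreasing. The chain rule and (11) give $\sum_{k\le2n}e_k\le n\iota$. Hence $e_k\le\iota$ for $k\le n$.

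Fix the first $n-m$ labels, dividing them as equally as possible between the signs. On the last $m$ positions, use

$$
J=\min\{\lfloor e^L\rfloor,\lceil e^{m/8}\rceil\}\ge2
$$

words at pairwise Hamming distance at least $m/4$. These exist by the Gilbert–Varshamov bound. The resulting sequences are balanced, and their pairwise $\operatorname{err}$ distances are at least $m/4$.

Under labels $z$, the observations have the law of $(z_kX_k)_{k\le n}$. Compare this with the common law of the first $n-m$ observations, multiplied by $Q^{\otimes m}$. By symmetry of $Q$, the divergence is $\sum_{k=n-m+1}^ne_k\le m\iota$. A uniformly chosen word therefore has mutual information at most $m\iota\le\frac1{20}\log J$ with the data.

If a decoder succeeds with probability $p$, Fano's inequality gives $(p-\frac1{20})\log J\le h_2(p)$, where $h_2$ is binary entropy in nats. This forces $p<9/10$. An estimate with error below $m/8$ identifies the word, which proves the lemma.

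For $J=2$, we may use the two constant words. Reordering the indices then gives the change-point sequences of Example 1. ∎

### B. Proof of Lemma 4

*The construction.* Fix $\beta_0\in(1/2,\beta)$. A Curie–Weiss block of size $b$ has law proportional to $\exp\{\beta_0bM^2\}$, where $M$ is the average of its spins. There is $m_\star>0$ such that

$$
\mathbb E(|M|-m_\star)^4\le C/b^2 . \tag{12}
$$

This standard estimate follows from Stirling's formula, because the rate function of $M$ has exactly two global minima $\pm m_\star$, both nondegenerate [19, Ch. IV]. For large $b$, it gives $\mathbb P(|M|\ge m_\star/2)\ge1/2$ and $\nu:=\mathbb EM^2\ge m_\star^2/8$.

In this subsection, put $N=2n$ and $d=KN$, where $K$ is a large integer constant. Let $Q$ consist of $2d$ independent blocks of size $b=\lfloor t/(2d)\rfloor$, with any remaining spins uniform. The hypothesis $t\ge Cn$ makes $b$ as large as needed.

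For independent uniform angles $\vartheta_1,\dots,\vartheta_d$, set

$$
\sigma=(\cos\vartheta_1,\sin\vartheta_1,\dots,\cos\vartheta_d,\sin\vartheta_d),\qquad R_\sigma(y)=\sum_{j=1}^{2d}\sigma_jM_j .
$$

Write $\varphi_h$ for the centered Gaussian density of variance $h$, and define

$$
P_{\sigma,\pm}(y)\propto Q(y)\,\varphi_h(R_\sigma(y)\mp\zeta),\qquad
h=\frac d{(\beta-\beta_0)b},\qquad \zeta^2=\frac{\Delta^2d}{4(\beta-\beta_0)^2b}.
$$

The two components thus confine a hidden combination of the block magnetizations near $\zeta$ and $-\zeta$.

Their quadratic terms agree. The added quadratic term has row norms at most $d/(hb)=\beta-\beta_0$, and the total interaction has entries at most $\beta/b$. The fields on block $j$ are $\pm\zeta\sigma_j/(hb)$. Since $\|\sigma\|^2=d$, their separation is $\Delta$.

Put $\Sigma=\nu d+h$ and $\lambda=\zeta^2/\Sigma$. For large $b$ we have $cd\le\Sigma\le2d$. Also $\lambda\le CKn\Delta^2/t\le1$, by the hypothesis on $\Delta$. The fields are then $O(d^{-1/2})$, so the parameters are admissible. Moreover, $\varphi_\Sigma(\zeta)^2\asymp1/d$, with constants independent of $K$.

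*The second moment.* Define

$$
G_\sigma=\mathbb E_Q\varphi_h(R_\sigma-\zeta),\qquad
G_{\sigma\sigma'}=\mathbb E_Q\big[\varphi_h(R_\sigma-\zeta)\varphi_h(R_{\sigma'}-\zeta)\big].
$$

Take the prior whose density relative to the uniform angles is proportional to $G_\sigma^N$. This cancels the normalizing constants of the $N$ samples. Below, expectations and $L^N$ norms refer to independent *uniform* angles for $\sigma$ and $\sigma'$. The second moment of the likelihood ratio in (11) is

$$
\frac{\mathbb EG_{\sigma\sigma'}^N}{(\mathbb EG_\sigma^N)^2}\le\Big(\frac{\|G_{\sigma\sigma'}\|_N}{(\mathbb EG_\sigma)^2}\Big)^N . \tag{13}
$$

Let $\psi(x)=\mathbb E\cos(xM)$ and $\Phi(\xi)=\prod_{j=1}^{2d}\psi(\xi_1\sigma_j+\xi_2\sigma'_j)$. Fourier inversion gives

$$
G_{\sigma\sigma'}=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-i\zeta(\xi_1+\xi_2)-h\|\xi\|^2/2}\,\Phi(\xi)\,d\xi=I_{\rm in}+I_{\rm out},
$$

where $I_{\rm in}$ is the contribution of the square $\|\xi\|_\infty\le1/2$.

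*(a) Outside the square.* Suppose $|\xi_1|>1/2$; the other case is symmetric. Since $1-|\cos x|\ge\frac12\sin^2x$, Jensen's inequality gives

$$
|\psi(x)|^N\le\mathbb E\big[e^{-N\sin^2(xM)/4}\,\big|\,|M|\ge m_\star/2\big].
$$

For $|\omega|\ge m_\star/4$ and any $\omega'$, integration over periods gives

$$
\int_{-1}^1e^{-3N\sin^2(\omega y+\omega')/4}\,dy\le CN^{-1/2}.
$$

The density of $\cos\vartheta$ belongs to $L^{3/2}$. Hölder's inequality therefore yields

$$
\mathbb E|\psi(\xi_1\cos\vartheta+\xi_2\cos\vartheta')|^N\le CN^{-1/6}.
$$

Keep the $d$ independent factors of $\Phi$ that involve cosines, and bound the rest by one. For large $n$ and $K\ge21q$,

$$
\|\Phi(\xi)\|_N\le(CN^{-1/6})^K\le N^{-K/7}\le t^{-3}. \tag{14}
$$

Minkowski's inequality and $1/h\le Ct$ give $\|I_{\rm out}\|_N\le Cd^{-2}$.

*(b) Inside the square.* For $|x|\le1$, Taylor's theorem gives

$$
0<\psi(x)\le e^{-\nu x^2/3},\qquad |\log\psi(x)+\nu x^2/2|\le x^4 .
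$$

Let $\rho=d^{-1}\sum_j\cos(\vartheta_j-\vartheta'_j)$ and $|\xi|_\rho^2=\xi_1^2+\xi_2^2+2\rho\xi_1\xi_2$. The squared arguments of $\psi$ in $\Phi$ sum to $d|\xi|_\rho^2$. Hence, inside the square,

$$
|\Phi|\le e^{-\nu d|\xi|_\rho^2/3},\qquad
\big|\Phi-e^{-\nu d|\xi|_\rho^2/2}\big|\le Cd\|\xi\|^4e^{-\nu d|\xi|_\rho^2/3}. \tag{15}
$$

Suppose $|\rho|\le1/2$. Integrating (15) shows that $I_{\rm in}$ is within $Cd^{-2}$ of a centered bivariate Gaussian density at $(\zeta,\zeta)$. That Gaussian has variances $\Sigma$ and correlation $\tilde\rho=\nu d\rho/\Sigma$. Its density there is

$$
\frac{\varphi_\Sigma(\zeta)^2}{\sqrt{1-\tilde\rho^2}}\exp\Big\{\frac{\lambda\tilde\rho}{1+\tilde\rho}\Big\}.
$$

Thus $|I_{\rm in}|\le\varphi_\Sigma(\zeta)^2\exp\{\lambda\tilde\rho+\rho^2+C/d\}$.

By Hoeffding's lemma, $\rho$ is centered and sub-Gaussian with variance proxy $1/d$. For $K\ge8$, Cauchy–Schwarz gives

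$$
\mathbb Ee^{N\lambda\tilde\rho+N\rho^2}\le e^{N^2\lambda^2/d}(1-4N/d)^{-1/4}\le2e^{N\lambda^2}.
$$

Suppose instead that $|\rho|>1/2$, an event of probability at most $2e^{-d/8}$. The first bound in (15) gives

$$
|I_{\rm in}|\le C\varphi_\Sigma(\zeta)^2(1-|\rho|)^{-1/2}.
$$

By the arithmetic–geometric mean inequality and then Jensen's inequality, for $K\ge4$,

$$
\mathbb E(1\pm\rho)^{-N}\le\big(\mathbb E(1-\cos\vartheta)^{-1/K}\big)^{KN}
\le\big(\mathbb E(1-\cos\vartheta)^{-1/4}\big)^{4N}\le C^N .
$$

These constants do not depend on $K$. By Cauchy–Schwarz, this event contributes at most $\varphi_\Sigma(\zeta)^{2N}C^Ne^{-KN/16}$ to $\mathbb E|I_{\rm in}|^N$. For large $K$, that is at most $\varphi_\Sigma(\zeta)^{2N}$.

*(c) Concluding.* Combining (a) and (b) gives

$$
\|G_{\sigma\sigma'}\|_N\le\varphi_\Sigma(\zeta)^2e^{\lambda^2+C/N}.
$$

The one-dimensional inversion formula for $G_\sigma$ involves $\Phi(\xi_1,0)$. Applying (14) and (15) with $\xi_2=0$ gives

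$$
\mathbb EG_\sigma=\varphi_\Sigma(\zeta)+O(d^{-3/2})\ge\varphi_\Sigma(\zeta)(1-C/d).
$$

The logarithm of (13) is therefore at most $C+N\lambda^2$. Since $\lambda\le Cn\Delta^2/t$, this proves (11). ∎

## VII. Proof of Theorem 3

Let $b$ be the largest odd integer at most $t/3$, and fix $\beta_0\in(1/2,\beta)$. Under $Q$, take two independent Curie–Weiss blocks of size $b$, with averages $M_1,M_2$. All other spins are independent and uniform. Let $y'$ denote $b$ of those other spins, and fix $0<\epsilon\le\min\{1,\alpha,\beta-\beta_0\}$.

For $j\in\{1,2\}$, $\sigma\in\{\pm1\}^b$ and $z=\pm1$, define

$$
P_{j,\sigma,z}(y)\propto Q(y)\exp\{\epsilon\xi\langle\sigma,y'\rangle-\epsilon^2b\xi^2/2\},\qquad \xi=M_j-zm_\star .
$$

The quadratic terms do not depend on $z$, and their row norms are at most $\beta_0+\epsilon$. The fields are $-z\epsilon m_\star\sigma$ on $y'$ and $z\epsilon^2m_\star$ on block $j$. For large $t$ the parameters are admissible, and $\Delta^2\ge4\epsilon^2m_\star^2b\ge ct$.

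*The label selects a phase.* Summing out $y'$ reweights the two blocks by

$$
\omega(\xi)=\big[\cosh(\epsilon\xi)e^{-\epsilon^2\xi^2/2}\big]^b\in[1-b\xi^4/12,\ 1].
$$

This weight does not depend on $\sigma$. When $zM_j<0$, we have $|\xi|\ge m_\star$ and hence $\omega\le e^{-cb}$. When $zM_j>0$, we have $|\xi|=\big||M_j|-m_\star\big|$. By (12), the law of the blocks is therefore within $C/b$ in total variation of their law under $Q(\,\cdot\mid zM_j>0)$.

Draw $\sigma$ and all $n$ labels independently and uniformly. At a total variation cost of $Cn/b$, we may take the blocks to be i.i.d. under $Q$ and the $k$th label to be $\operatorname{sign}M_j^{(k)}$.

*The remaining spins do not reveal $j$.* Given the blocks, the labels and $\sigma$, the spins $y'_i$ of sample $k$ are independent with means $\sigma_i\tanh(\epsilon\xi_k)$. Average over $\sigma$. The second-moment calculation from case (a) of Theorem 2 bounds their divergence from the uniform law by

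$$
b\log\cosh\Big(\sum_k\xi_k^2\Big)\le\frac b2\Big(\sum_k\xi_k^2\Big)^2 .
$$

By (12), its expectation is at most $Cn^2/b$. Now apply Pinsker's inequality with $n\le c\sqrt t$. For each $j$, the joint law of data and labels is within $1/100$ in total variation of the following law: the data come from $Q^{\otimes n}$, and the labels are $z^{[j]}=(\operatorname{sign}M_j^{(k)})_{k\in[n]}$.

*Concluding.* Under $Q^{\otimes n}$, the sequences $z^{[1]}$ and $z^{[2]}$ are independent and uniform. For large $n$, with probability at least $0.98$, both are balanced and $\operatorname{err}(z^{[1]},z^{[2]})\ge n/3$. On this event every estimate is at distance at least $n/6$ from one of them.

For some $j$, the event that $z^{[j]}$ is balanced and the error is at least $n/6$ thus has probability at least $0.49$. Under the corresponding mixture it has probability at least $0.48$. Hence some fixed $\sigma$ and balanced label sequence give error at least $n/6$ with probability at least $1/3$. ∎
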